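# A Short Proof of Adaptivity to $d$-Separators in Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an observed variable $d$-separates the action from the reward, a bandit algorithm can make its regret depend on the number of values of that variable rather than on the number of actions. Bilodeau, Wang and Roy proved that their algorithm HAC-UCB obtains this improvement when it is available, while keeping regret $\tilde O(T^{3/4})$ in every environment. We give a short, self-contained proof of their theorem for the unmodified algorithm. The key step is deterministic: after exploration, HAC-UCB always plays an approximate maximizer of the ordinary UCB index. Enforcing this property directly, by clipping the causal index, gives a one-line algorithm with an even shorter analysis, and this algorithm attains the Pareto frontier of Liu, Attias and Roy. Hoeffding's inequality is the only result we import.

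## 1 Introduction

An experimenter who searches for the best intervention by trial pays for every poor trial. With $K$ actions and $T$ rounds, the UCB algorithm [1] keeps the total cost, or *regret*, at $\tilde O(\sqrt{KT})$. Suppose that each trial also reveals a variable $Z$, taking $M$ values, that $d$-separates the action from the reward. Given the law of $Z$ under each action, the C-UCB algorithm [2] reduces the regret to $\tilde O(\sqrt{MT})$.

Bilodeau, Wang and Roy [3] showed that C-UCB can have linear regret when the separation fails, and proposed HAC-UCB as a remedy. Their main theorem has two parts:

- In every environment, and for any input marginals, the regret of HAC-UCB is $\tilde O(T^{3/4})$, with the dependence on $K$ and $M$ suppressed.
- If the environment is *conditionally benign* and the input marginals are accurate to within $\varepsilon$, the regret is $\tilde O(\sqrt{MT}+\varepsilon T)$.

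We know of two routes to such a guarantee. The original one shows that exploration learns the true marginals to accuracy about $T^{-1/4}$, and then accounts for the optimistic and pessimistic phases of the algorithm. The later route of Liu, Attias and Roy [4] changes the algorithm and improves the worst-case rate. It proves anytime high-probability regret bounds for UCB and C-UCB, and feeds them into the dynamic balancing method for model selection [5]. How much of either argument does adaptivity require?

**Contributions.** We prove both parts of the theorem for HAC-UCB itself, with explicit constants, for every $T$ and $\varepsilon$ (Theorem 3.1). The simplification comes from comparing the algorithm's marginals with the *empirical* marginals instead of the true ones. Empirical marginals bound the context counts from below on every sample path, so HAC-UCB is deterministically an approximate UCB algorithm (Lemma 3.2). The worst-case bound then follows one round at a time. Its proof never mentions the true marginals, and it needs no multinomial concentration, no martingale, no switching time, and no regret bound for either base algorithm. The benign part follows the plan of [2, 3], and takes a few lines when carried out in expectation.

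We then impose the approximate-UCB property by definition (Theorem 4.1). This removes the exploration phase, the estimation of marginals and the hypothesis test. It also recovers the optimal trade-off of [4] without model selection, and allows inexact marginals.

**Impact.** The theorem can be read as a statement about HAC-UCB, or as the assertion that some algorithm is adaptive. Theorem 3.1 gives a short proof under the first reading and Theorem 4.1 under the second. In both, robustness comes from a constraint on the chosen action that holds whether or not the causal model is correct.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal A$ and $\mathcal Z$ be disjoint finite sets of actions and post-action contexts, of sizes $K$ and $M$. An *environment* $\nu$ assigns to each action $a$ a distribution $\nu_a$ on $\mathcal Z\times[0,1]$. In round $t\le T$, the experimenter uses the past to choose $A_t$ and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$.

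Write $\mu(a)$ for the mean reward under $\nu_a$, and fix a maximizer $a^*$ of $\mu$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mu(a^*)-\mu(A_t)\in[0,1].$$
Let $p_a$ be the law of $Z$ under $\nu_a$. The experimenter is given arbitrary distributions $(\tilde p_a)_{a\in\mathcal A}$ on $\mathcal Z$. We call them *$\varepsilon$-accurate* if $\max_a\|\tilde p_a-p_a\|_1\le\varepsilon$.

**Definition 2.1** ([3]). The environment is *conditionally benign* if there are distributions $(P_z)_{z\in\mathcal Z}$ on $[0,1]$ such that, under every $\nu_a$, the law of $Y$ given $Z=z$ is $P_z$ whenever $p_a(z)>0$.

In that case we write $\mu(z)$ for the mean of $P_z$, so that $\mu(a)=\sum_z p_a(z)\mu(z)$.

Put $L=\log T$. Our regret bounds are trivial for $T\le2$, so we assume $T\ge3$, and hence $L\ge1$.

### 2.2 Specific Algorithms

A subscript $t$ denotes a statistic computed from the rounds *before* $t$. For an action or context $x$, let $N_t(x)$ be the number of those rounds in which $x$ occurred, or $1$ if there were none. Let $\hat\mu_t(x)$ be the total reward of the rounds in which $x$ occurred, divided by $N_t(x)$. Define
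$$b_t(x)=\sqrt{L/N_t(x)},\qquad U_t(x)=\hat\mu_t(x)+b_t(x).$$
In the notation of [3], this is the confidence level $\delta=2/T^2$. Given marginals $q=(q_a)_{a\in\mathcal A}$, define
$$\tilde b_t(a)=\sum_z q_a(z)\,b_t(z),\qquad \tilde U_t(a)=\sum_z q_a(z)\,U_t(z).$$
UCB plays an action maximizing $U_t$, and C-UCB plays one maximizing $\tilde U_t$. HAC-UCB combines them using the parameters
$$\eta=T^{-1/4}\sqrt{KML},\qquad n=\lceil4\sqrt T/K\rceil,\qquad\text{which satisfy}\quad n\eta^2\ge4ML.\tag{2.1}$$

**Algorithm 1** (HAC-UCB [3]; it stops after round $T$).

1. *Exploration.* Play each action $a$ for $n$ rounds, and let $\hat p_a$ be the empirical law of the resulting contexts. Set $q=\tilde p$ if $\max_a\|\tilde p_a-\hat p_a\|_1\le2\eta$, and set $q=\hat p$ otherwise. Then play each action for $\lceil\sqrt T/K\rceil$ further rounds.
2. *Testing.* In each later round $t$, check whether
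$$-2\tilde b_t(a)-\eta\;\le\;U_t(a)-\tilde U_t(a)\;\le\;2b_t(a)+\eta\qquad\text{for all }a\in\mathcal A.\tag{2.2}$$
If this check and all earlier ones have passed, play an action maximizing $\tilde U_t$. Otherwise, play one maximizing $U_t$.

Exploration lasts at most $5\sqrt T+2K$ rounds.

## 3 Adaptive Results

**Theorem 3.1** (Main theorem of [3]). *For all $\mathcal A$, $\mathcal Z$, $T$, $\nu$ and $\tilde p$, HAC-UCB satisfies*
$$R(T)\le4K+5\sqrt T+(5+2\sqrt L)\,\eta T\le4K+5\sqrt T+7L\sqrt{KM}\,T^{3/4}.\tag{3.1}$$
*If $\nu$ is conditionally benign and $\tilde p$ is $\varepsilon$-accurate with $\varepsilon\le\eta$, then*
$$R(T)\le4K+2M+1+5\sqrt T+4\sqrt{MTL}+(1+\sqrt L)\,\varepsilon T.\tag{3.2}$$
*For $\varepsilon>\eta$, the same bound holds with $5+2\sqrt L$ in place of $1+\sqrt L$.*

The analysis in [3] assumes $T\ge25K^2$. In that range $4K\le\sqrt T$, so the second part reads $\tilde O(\sqrt{MT}+\varepsilon T)$. (The term $2M$ is absorbed when $M\le T$, and otherwise this rate is trivial.)

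The worst-case bound rests on the following fact, which involves no probability.

**Lemma 3.2.** *For every sequence of observations and every round $t$ after exploration, HAC-UCB satisfies*
$$b_t(A_t)\le\eta/2\qquad\text{and}\qquad\max_{a\in\mathcal A}U_t(a)-U_t(A_t)\le(4+2\sqrt L)\,\eta.$$

The test (2.2) ties the two indices together up to their widths, so the only danger is a large causal width $\tilde b_t(a)$. This would require $q_a$ to put substantial mass on rarely seen contexts. But $q_a$ is close to $\hat p_a$ by construction, and $\hat p_a$ weights each context by how often it has already been seen. The proofs are in Appendix B, after the elementary estimates of Appendix A.

## 4 The Pareto Frontier by Clipping

Lemma 3.2 suggests building the approximate-UCB property into the algorithm. Fix $\gamma>0$, take $q=\tilde p$, and project the causal index onto the interval $[U_t(a)-\gamma,\,U_t(a)]$.

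**Algorithm 2** (Clipped C-UCB). In every round, play an action maximizing
$$I_t(a)=\max\bigl\{U_t(a)-\gamma,\ \min\{U_t(a),\tilde U_t(a)\}\bigr\}.$$

**Theorem 4.1.** *For all $\mathcal A$, $\mathcal Z$, $T$, $\nu$, $\tilde p$ and $\gamma>0$, Clipped C-UCB satisfies*
$$R(T)\le2K+4\sqrt{KTL}+\gamma T.$$
*If $\nu$ is conditionally benign and $\tilde p$ is $\varepsilon$-accurate, for any $\varepsilon\ge0$, then*
$$R(T)\le3K+2M+\frac{4KL}{\gamma}+4\sqrt{MTL}+(1+\sqrt L)\,\varepsilon T.$$

The proof is in Appendix C and does not depend on Appendix B.

The choice $\gamma=K\sqrt{L/(MT)}$ gives regret $\tilde O(K+\sqrt{MT}+\varepsilon T)$ in benign environments and $\tilde O(\sqrt{KT}+K\sqrt{T/M})$ in all environments. For $T\ge25K^2$, these imply both rates of Theorem 3.1, and the worst-case dependence on the horizon improves from $T^{3/4}$ to $\sqrt T$.

More generally, suppose that $\varepsilon=0$, and take targets $R_1\ge\sqrt{MT}$ and $\sqrt{KT}\le R_2\le T$ with $R_1R_2\ge KT$. With $\gamma=R_2/T$ we have $K\le K/\gamma\le R_1$ and $K\le R_2$. The regret is therefore $O(R_1L)$ in benign environments and $O(R_2\sqrt L)$ in general. This is the frontier that [4] showed to be optimal up to logarithmic factors.

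## 5 Related Work

Lattimore, Lattimore and Reid [6] studied the identification of a good intervention from post-action observations. Lu et al. [2] introduced C-UCB for cumulative regret, and Lemma A.3 is essentially their optimism argument, with the allowance for inexact marginals introduced in [3]. The conditionally benign property and HAC-UCB are due to [3], as is the plan of showing that the test does not reject in a benign environment. Earlier, Ghosh, Chowdhury and Gopalan [7] used a test to choose between a linear bandit algorithm and UCB. Drazkowski et al. [8] adapt between stochastic and adversarial losses, but assume that the separation holds.

The rates in Section 4 for exact marginals, and the matching lower bound, belong to Liu, Attias and Roy [4]. What we add is the index and its direct analysis. The ingredients of the index have precedents. Lattimore [9] lowered selected indices to trade one regret guarantee against another, and related biases appear in dynamic balancing [5]. Zhang and Bareinboim [10] truncated a UCB index using fixed causal bounds, whereas we truncate the causal index using a moving window set by UCB. Cheung and Lyu [11] used the minimum of two optimistic indices to exploit possibly biased offline data.

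## 6 Discussion

Neither worst-case proof uses the distribution of the contexts. Both worst-case bounds therefore hold for arbitrarily generated contexts, provided that the law of each reward, given the past and the current action, depends only on that action. The proof also shows that the second exploration pass of HAC-UCB can be deleted without weakening Theorem 3.1. We have not addressed instance-dependent regret, and it would be interesting to know whether clipping also yields the logarithmic bounds studied in [4].

## A Elementary Estimates

The facts in this appendix are standard and hold for every policy.

Hoeffding's inequality [12] states that the average of $k$ i.i.d. $[0,1]$-valued variables exceeds its mean by more than $u>0$ with probability at most $e^{-2ku^2}$. The same bound holds for the lower tail.

For distributions $r,r'$ on $\mathcal Z$ and $f:\mathcal Z\to[0,B]$, subtracting $B/2$ from $f$ shows that
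$$\Bigl|\sum_z\bigl(r(z)-r'(z)\bigr)f(z)\Bigr|\le\frac B2\,\|r-r'\|_1.\tag{A.1}$$

Let $X_1,\dots,X_T$ be nonnegative random variables. If, on an event $G$, we have $\Delta_t\le X_t$ in all but at most $s$ rounds, then $\Delta_t\le1$ gives
$$R(T)\le s+T\,\mathbb P(G^c)+\mathbb E\sum_{t=1}^TX_t.\tag{A.2}$$

For $\mathcal X\in\{\mathcal A,\mathcal Z\}$, let $E_{\mathcal X}$ be the event that
$$0\le U_t(x)-\mu(x)\le2b_t(x)\qquad\text{for all }x\in\mathcal X\text{ and }t\le T.\tag{A.3}$$
The event $E_{\mathcal Z}$ is defined only for conditionally benign environments.

**Lemma A.1.** *We have $\mathbb P(E_{\mathcal A}^c)\le2K/T$. If $\nu$ is conditionally benign, then also $\mathbb P(E_{\mathcal Z}^c)\le2M/T$.*

*Proof.* The law of the interaction is unchanged if the successive outcomes of each action are read from an i.i.d. list drawn in advance. In a benign environment, we may instead draw $Z_t\sim p_{A_t}$ and read the reward from an i.i.d. list attached to that context. In either case, the average of the first $k$ rewards in the list of $x$ differs from $\mu(x)$ by more than $\sqrt{L/k}$ with probability at most $2/T^2$. Take a union bound over $x$ and $k\le T$. Before $x$ first occurs, (A.3) holds because $U_t(x)=b_t(x)\ge1$. ∎

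**Lemma A.2.** *On every sample path, $\sum_tb_t(A_t)\le2\sqrt{KTL}$ and $\sum_tb_t(Z_t)\le2\sqrt{MTL}$.*

*Proof.* An action or context that occurs $k\ge1$ times contributes $\sqrt L\,\bigl(1+\sum_{j=1}^{k-1}j^{-1/2}\bigr)\le2\sqrt{Lk}$. The counts add up to $T$, so Cauchy–Schwarz gives the claim. ∎

**Lemma A.3.** *Let $\nu$ be conditionally benign and let $\tilde p$ be $\varepsilon$-accurate. When $E_{\mathcal Z}$ holds and $q=\tilde p$,*
$$-\varepsilon/2\le\tilde U_t(a)-\mu(a)\le2\tilde b_t(a)+\varepsilon/2\qquad\text{for all }a\text{ and }t.\tag{A.4}$$
*Moreover, the nonnegative variables $C_t=\varepsilon+2\sum_z\tilde p_{A_t}(z)\,b_t(z)$ satisfy*
$$\mathbb E\sum_{t=1}^TC_t\le4\sqrt{MTL}+(1+\sqrt L)\,\varepsilon T.\tag{A.5}$$

*Proof.* For (A.4), average (A.3) over $z\sim\tilde p_a$, and note that $\sum_z\tilde p_a(z)\mu(z)$ is within $\varepsilon/2$ of $\mu(a)$ by (A.1).

Since $0\le b_t\le\sqrt L$, (A.1) also gives $C_t\le(1+\sqrt L)\varepsilon+2\sum_zp_{A_t}(z)b_t(z)$. The last sum is the conditional expectation of $b_t(Z_t)$ given the past and $A_t$. Take expectations and apply Lemma A.2. ∎

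## B Proofs for HAC-UCB

### B.1 Proof of Lemma 3.2

Fix an action $a$. Its first $n$ plays produced each context $z$ exactly $n\hat p_a(z)$ times. Hence $N_t(a)\ge n$ and $N_t(z)\ge n\hat p_a(z)$. By (2.1), the first inequality gives $b_t(a)\le\eta/2$. With Cauchy–Schwarz, the second gives
$$\sum_z\hat p_a(z)\,b_t(z)\le\sqrt{\frac Ln}\sum_z\sqrt{\hat p_a(z)}\le\sqrt{\frac{ML}n}\le\frac\eta2.$$
Whichever marginals the algorithm chose, $\|q_a-\hat p_a\|_1\le2\eta$. So (A.1) yields $\tilde b_t(a)\le\eta/2+\eta\sqrt L$.

If $A_t$ maximizes $U_t$, we are done. Otherwise $A_t$ maximizes $\tilde U_t$ and (2.2) holds, so for every $a$,
$$\begin{aligned}
U_t(a)-U_t(A_t)&\le\bigl[U_t(a)-\tilde U_t(a)\bigr]+\bigl[\tilde U_t(A_t)-U_t(A_t)\bigr]\\
&\le2b_t(a)+2\tilde b_t(A_t)+2\eta\;\le\;(4+2\sqrt L)\,\eta.\qquad∎
\end{aligned}$$

### B.2 Proof of Theorem 3.1

We may assume $T>5\sqrt T+2K$, since otherwise the bounds follow from $R(T)\le T$. In particular, exploration is completed.

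*Arbitrary environments.* On $E_{\mathcal A}$, Lemma 3.2 shows that every round after exploration has
$$\Delta_t\le U_t(a^*)-U_t(A_t)+2b_t(A_t)\le(5+2\sqrt L)\,\eta.$$
Now (A.2), with $s=5\sqrt T+2K$, and Lemma A.1 give (3.1). This also proves the claim for $\varepsilon>\eta$.

*Benign environments with $\varepsilon\le\eta$.* Let $F$ be the event that $\max_a\|\hat p_a-p_a\|_1\le\eta$. As in [13], write $\|\hat p_a-p_a\|_1=2\max_{S\subseteq\mathcal Z}(\hat p_a(S)-p_a(S))$. Hoeffding's inequality for each $a$ and $S$, together with (2.1), gives
$$\mathbb P(F^c)\le K2^Me^{-n\eta^2/2}\le K(2/T^2)^M\le1/T.$$

Work on $G=E_{\mathcal A}\cap E_{\mathcal Z}\cap F$. Since $\|\tilde p_a-\hat p_a\|_1\le\varepsilon+\eta\le2\eta$ for every $a$, the algorithm keeps $q=\tilde p$. Subtracting (A.4) from (A.3) gives
$$-2\tilde b_t(a)-\varepsilon/2\le U_t(a)-\tilde U_t(a)\le2b_t(a)+\varepsilon/2,$$
so every test passes. After exploration, $A_t$ therefore maximizes $\tilde U_t$, and (A.4) yields
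$$\Delta_t\le\tilde U_t(a^*)-\tilde U_t(A_t)+2\tilde b_t(A_t)+\varepsilon\le C_t.$$
Finally, $T\,\mathbb P(G^c)\le2K+2M+1$. Applying (A.2) with $s=5\sqrt T+2K$ and then (A.5) gives (3.2). ∎

## C Proof of Theorem 4.1

*Arbitrary environments.* By construction, $U_t-\gamma\le I_t\le U_t$. On $E_{\mathcal A}$ we thus have
$$\mu(a^*)-\gamma\le I_t(a^*)\le I_t(A_t)\le\mu(A_t)+2b_t(A_t).$$
Hence $\Delta_t\le\gamma+2b_t(A_t)$, and the first bound follows from (A.2) and Lemmas A.1 and A.2.

*Benign environments.* By construction, $\min\{U_t,\tilde U_t\}\le I_t\le\max\{U_t-\gamma,\tilde U_t\}$. On $E_{\mathcal A}\cap E_{\mathcal Z}$, (A.3) and (A.4) thus give
$$\mu(a^*)-\varepsilon/2\le I_t(a^*)\le I_t(A_t)\le\mu(A_t)+\max\bigl\{2b_t(A_t)-\gamma,\ 2\tilde b_t(A_t)+\varepsilon/2\bigr\}.$$
Hence $\Delta_t\le C_t+(2b_t(A_t)-\gamma)_+$, where $u_+=\max\{u,0\}$.

Let $X_t$ be this upper bound, except that $X_t=0$ when $A_t$ is played for the first time. Over the later plays of any one action, the positive parts sum to at most
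$$\sum_{j\ge1}\bigl(2\sqrt{L/j}-\gamma\bigr)_+\le\int_0^{4L/\gamma^2}\bigl(2\sqrt{L/u}-\gamma\bigr)\,du=\frac{4L}\gamma.$$
The second bound follows from (A.2) with $s=K$, Lemma A.1 and (A.5). ∎
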